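# Thompson Sampling Alone Attains the Optimal Routing and Scheduling Rates in Contextual Queueing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LLM service whose dissatisfied users retry must learn which waiting query to serve (scheduling) and which models should answer it (routing). Known bounds on queue length regret for this contextual problem decay no faster than $t^{-1/2}$, and they rely on an explicit exploration or elimination rule. We ask which of the two decisions limits the decay, and whether Thompson sampling needs such a rule. Suppose near-ties between assortments have margin exponent $a$, and near-ties between queries have margin exponent $b\le1$. We show that the optimal rate is $t^{-(1+a)/(2+a)}+t^{-(1+b)/2}$, up to logarithmic factors. With bounded densities, routing therefore costs $t^{-2/3}$ and scheduling only $t^{-1}$. The ACQB algorithm of Bae, Son and Lee attains this rate for all $a$ and $b$ at once, after its forced exploration is deleted and its sampling radius is enlarged logarithmically. Without any margin, the same algorithm has a leading term of $\widetilde O(d\epsilon^{-3}t^{-1/2})$, which improves the best known anytime dependence $\epsilon^{-9/2}$ on the capacity slack. The main tool is a last-iterate bound for Thompson sampling that remains valid when the sample also selects the context.

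## 1 Introduction

A conversational service built on several large language models (LLMs) pays twice for a poor answer: the user is disappointed, and the query returns to the queue. Bae, Son and Lee (2026) model this as a contextual queueing bandit with multinomial logit feedback (CQB-MNL). In each round, the agent selects a waiting query and shows the answers of $K$ out of $N$ models. The user accepts one answer or retries. Performance is measured by queue length regret, the expected excess backlog at time $t$ over an oracle.

Their algorithm, ACQB, combines Thompson sampling with forced exploration at rate $t^{-1/2}$ and has queue length regret $\widetilde O(t^{-1/4})$. For $K=1$, Bae and Lee (2026a,b) later reached the worst-case optimal rate $\widetilde O(t^{-1/2})$ with different algorithms.

Two questions remain. First, these bounds charge routing and scheduling errors at the same rate, so they do not say which task is harder to learn. Second, they do not say whether Thompson sampling needs the forced exploration. The standard theory of linear Thompson sampling bounds a sum of errors over $t$ rounds, whereas the backlog at time $t$ depends on the last few rounds. Forced exploration bridges this gap in the analysis, but it also creates retrials of its own.

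In this paper, we answer both questions.

- **A last-iterate bound.** Without forced exploration or a covariance assumption, the mean squared decision error of Thompson sampling is $\widetilde O(d^2/(\lambda t))$ at every large round $t$, where $\lambda$ is the arrival rate (Theorem 1).
- **A better worst-case bound.** Its queue length regret has leading term $\widetilde O(d\epsilon^{-3}t^{-1/2})$ for every fixed $K$, under capacity slack alone (Theorem 2).
- **Separate rates for the two tasks.** Under margin conditions, routing contributes $\widetilde O(t^{-(1+a)/(2+a)})$ and scheduling contributes $\widetilde O(t^{-(1+b)/2})$. The algorithm knows neither exponent (Theorem 3).
- **Matching lower bounds.** Neither exponent can be improved. For anytime policies, this remains true under the covariance and slackness assumptions made for ACQB (Theorem 4).

## 2 Problem formulation

A query $x$ has features $\phi_1(x),\dots,\phi_N(x)\in\mathbb R^d$ and utilities $u_j(x)=\phi_j(x)^\top\theta^*$, where $\theta^*$ is unknown. Let $\mathrm{sig}(z)=1/(1+e^{-z})$. For an assortment $S\subseteq[N]$ of size $K$, define

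$$f(x,S)=\log\sum_{j\in S}e^{u_j(x)},\qquad R(x,S)=\mathrm{sig}(f(x,S)),\qquad \mu(x)=\max_S R(x,S).$$

Let $\mathcal X_t$ be the multiset of waiting queries at the start of round $t$, with $\mathcal X_1=\emptyset$ and $Q(t)=|\mathcal X_t|$. If the queue is nonempty, the agent chooses $x_t\in\mathcal X_t$ and $S_t$. The user accepts answer $j\in S_t$ with probability $e^{u_j(x_t)}/(1+\sum_{k\in S_t}e^{u_k(x_t)})$ and otherwise retries. The agent observes this choice, and the query departs on acceptance, which has probability $R(x_t,S_t)$. A new query $x^{(t)}$ then joins if $A(t)=1$. We write $\mathcal F_t$ for the history at the start of round $t$.

The oracle maximizes $R(x,S)$ over its own queue, whose length is $Q^*(t)$. The queue length regret is $R_t=\mathbb E[Q(t)-Q^*(t)]$. The departure rate gap splits as

$$\Delta_t=\underbrace{\max_{x\in\mathcal X_t}\mu(x)-\mu(x_t)}_{\Delta_t^{\rm sch}}+\underbrace{\mu(x_t)-R(x_t,S_t)}_{\Delta_t^{\rm rt}},$$

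and the cumulative regret is $\mathrm{Regret}_t=\sum_{s\le t}\mathbb E\Delta_s^{\rm rt}$. Quantities attached to the served query are zero in empty rounds.

**Assumption 1.** We have $\|\phi_j(x)\|_2\le1$ and $\|\theta^*\|_2\le1$. The variables $A(t)\sim\mathrm{Bern}(\lambda)$ and $x^{(t)}\sim\mathcal D$ are independent of each other and of the past.

**Assumption 2.** For some $\epsilon>0$, we have $\lambda\,\mathbb E_{x\sim\mathcal D}[1/\mu(x)]\le1-\epsilon$.

Let $\gamma(x)$ be the smallest positive value of $\mu(x)-R(x,S)$, or $\infty$ if there is none.

**Assumption 3.** There are $a\in[0,\infty]$, $b\in[0,1]$ and $y_0\in(0,1]$ such that, for all $y>0$ and $\mathcal D$-almost every $x$,

$$\mathbb P_{x'\sim\mathcal D}\big(\gamma(x')\le y\big)\le(y/y_0)^a,\qquad \mathbb P_{x'\sim\mathcal D}\big(0<|\mu(x')-\mu(x)|\le y\big)\le(y/y_0)^b.$$

For $a=\infty$, the first condition means $\gamma\ge y_0$ almost surely, and exponents are read as limits.

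Assumption 1 gives $R(x,S)>1/4$. Assumption 2 is the capacity slack of Bae and Lee (2026b), which is weaker than the context-wise slack assumed for ACQB. Assumption 3 always holds with $a=b=0$. It holds with $a=b=1$ if $\gamma(x)$ and $\mu(x)$ have bounded densities, and with $a=\infty$, $b=1$ if $\mathcal D$ has finite support.

Throughout, $L_t=\log(3dNt)$. Positive constants $C,c$ depend only on $K$ and may change between lines. The notation $\widetilde O$ hides these constants and powers of $L_t$.

## 3 Algorithm without forced exploration

Let $V_t=I+\sum_{s\le t}\sum_{j\in S_s}\phi_j(x_s)\phi_j(x_s)^\top$. Let $\widehat\theta_t$ minimize, over the unit ball, the negative log-likelihood of the choices through round $t$ plus $\|\theta\|_2^2/2$. Set $\kappa=e(1+eK)^2$ and $\beta_t=20\kappa\sqrt d\,L_t$. Fix any number of samples $M\ge1$ depending only on $K$.

> **Algorithm 1: ACQB$_0$.** In each round $t$:
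>
> 1. Draw $\widetilde\theta^1,\dots,\widetilde\theta^M$ independently from $\mathcal N(\widehat\theta_{t-1},\beta_t^2V_{t-1}^{-1})$.
> 2. Set $\widetilde u_j(x)=\max_i\phi_j(x)^\top\widetilde\theta^i$, and define $\widetilde f,\widetilde R$ by substituting $\widetilde u$ for $u$.
> 3. Let $\widetilde S_t(x)$ hold the $K$ models with the largest $\widetilde u_j(x)$, with ties broken by index. Set $\widetilde\mu_t(x)=\widetilde R(x,\widetilde S_t(x))$.
> 4. If the queue is nonempty, serve $x_t\in\arg\max_{x\in\mathcal X_t}\widetilde\mu_t(x)$ with $S_t=\widetilde S_t(x_t)$.

This is the Thompson sampling branch of ACQB with two adjustments: the radius is larger by a logarithmic factor, and the estimate is kept in the unit ball. We measure the error of the round-$t$ sample on a query by

$$e_t(x)=|\widetilde\mu_t(x)-\mu(x)|+\mu(x)-R(x,\widetilde S_t(x)),$$

which is its priority error plus its routing error. Our results hold under Assumptions 1 and 2. Appendix B sketches the proofs, and Appendices C–E give them in full.

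**Theorem 1.** For any large $t$ (Condition 1), with probability at least $1-Ct^{-3}$, a fresh query $x\sim\mathcal D$ satisfies

$$\mathbb E[e_t(x)^2\mid\mathcal F_t]\le\frac{Cd^2L_t^6}{\lambda t}.$$

**Theorem 2.** For every $t\ge1$, ACQB$_0$ has $\mathrm{Regret}_t=\widetilde O(d\sqrt t)$ and

$$R_t=\widetilde O\left(\frac{d}{\epsilon^3\sqrt t}+\frac{d^6}{\epsilon^5t}\right).$$

**Theorem 3.** If Assumption 3 also holds, then for every $t\ge1$, ACQB$_0$ has

$$R_t=\widetilde O\left(\frac1{y_0\epsilon^4}\Big(\frac{d^2}t\Big)^{\frac{1+a}{2+a}}+\frac1{y_0\epsilon^6}\Big(\frac{d^2}t\Big)^{\frac{1+b}2}+\frac{d^6}{\epsilon^5t}\right).$$

**Theorem 4.** Fix $a\in[0,\infty]$ and $b\in[0,1]$, and let $\nu=\min\{\frac{1+a}{2+a},\frac{1+b}2\}$. Let $\mathcal I$ be the class of instances satisfying Assumptions 1–3 with $K=1$, $d\le3$, $N\le4$, $\lambda=1/8$, $\epsilon=1/2$ and $y_0=1/160$.

(i) For every $t\ge3$ and every policy, even one that knows $t$, we have $\sup_{\mathcal I}R_{t+1}\ge ct^{-\nu}$.

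(ii) Let $\mathcal I'\subseteq\mathcal I$ consist of the instances with $\mathbb E[\frac1N\sum_j\phi_j(x)\phi_j(x)^\top]\succeq I/18$ and $\mu(x)\ge\lambda+1/8$ for all $x$. No single policy has $\sup_{\mathcal I'}R_t=o(t^{-\nu})$.

**Comparison with previous works.** The table lists the decay in $t$, without logarithmic factors.

| Algorithm | Anytime | Covariance bound needed | Rate |
|---|---|---|---|
| ACQB (Bae, Son and Lee, 2026) | yes | yes | $t^{-1/4}$ |
| Bae and Lee (2026a), $K=1$ | no | yes | $t^{-1/2}$ |
| WISE (Bae and Lee, 2026b), $K=1$ | yes | no | $t^{-1/2}$ |
| ACQB$_0$ | yes | no | $t^{-\nu}$, $\nu\in[1/2,1]$ |

The closest result is the bound $\widetilde O(d\epsilon^{-9/2}\sqrt{\lambda/t})$ for the elimination algorithm WISE. Theorem 2 lowers the power of $1/\epsilon$ from $9/2$ to $3$, against their lower bound of $2$. Their bound has the advantages of a factor $\sqrt\lambda$ and no dependence on $\log N$.

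The deletion of forced exploration is necessary for Theorem 3. On an instance with one query type and a suboptimal assortment, ACQB is forced to play that assortment $\Omega(\sqrt t)$ times in expectation. Lemma 11 then gives $\limsup_t\sqrt t\,R_t>0$, whereas ACQB$_0$ has $R_t=\widetilde O(1/t)$.

## 4 Conclusion

Routing and scheduling are learned at different rates, and for equal margin exponents in $(0,1]$ routing is the bottleneck. Thompson sampling attains both rates without forced exploration. Our lower bounds establish optimality in $t$ only. We have not optimized the constants or the dependence on $d$ and $\epsilon$, and whether ACQB$_0$ reaches the worst-case dependence $\epsilon^{-2}$ remains open.

## A Related work

**Queueing bandits.** Without contexts, Krishnasamy et al. (2016) obtain gap-dependent queue regret $\widetilde O(1/t)$ using forced exploration. Krishnasamy et al. (2018) study the learning of priorities among finitely many classes. Our coupling through a shared uniform variable comes from Bae, Kang and Lee (2026). From Bae and Lee (2026b) we take the workload potential and the idea of tracing a monotone uncertainty measure back to a query's arrival. WISE enforces that monotonicity by intersecting confidence intervals. We show that Gaussian sampling has an approximate form of it already.

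**Thompson sampling and last-iterate guarantees.** Agrawal and Goyal (2013), Abeille and Lazaric (2017), and Oh and Iyengar (2019) bound cumulative regret. The sampling rule is from the last of these, and our cumulative bound is a variant of their optimism arguments. Liu et al. (2024) prove last-iterate guarantees for elimination methods and show that optimistic methods can lack near-optimal ones.

**Margin conditions.** The routing condition and the passage from squared error to the exponent $(1+a)/(2+a)$ are familiar from classification (Audibert and Tsybakov, 2007). The scheduling condition parallels the low-noise condition for ranking (Clémençon and Robbiano, 2011). Those works use independent samples, while here both the contexts and the actions in the data are selected adaptively.

## B Regret analysis

**A monotone potential.** For each query $x$, we define a symmetric convex function that measures how far a perturbation lifts any model beyond its deficit to the top $K$. Its truncated second moment $w(x,\Gamma)$ under $\mathcal N(0,\Gamma)$ is monotone in $\Gamma$. A Gaussian boundary estimate shows that it also controls $e_t(x)^2$, despite the moving center and growing radius of the sampling distribution.

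**Removing the selection bias.** The same sample chooses the query and routes it, so the routing sample is biased given the served query. We compare it with an independent copy through the Gaussian Poincaré inequality. This bounds the total potential of the served queries by $\widetilde O(d^2)$. Stability ensures that arrivals are eventually served, and monotonicity then gives Theorem 1.

**Why the rates differ.** A mean squared error of $1/t$ may concentrate on exactly those queries whose assortments nearly tie. A scheduling error also needs a second, independent query whose departure rate falls within the error of the first. This extra coincidence produces the faster rate.

## C Formal regret analysis

Sections C.1–C.4 state the lemmas, whose proofs are in Appendix D. Sections C.5 and C.6 prove the theorems.

### C.1 Events

Fix $t$. Write $L=L_t$, $B=d^2L^4$ and $t_0=\lceil t^{1/5}\rceil$.

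**Condition 1.** We have $t\ge C_\star B\epsilon^{-5/2}$, where $C_\star$ is a sufficiently large constant.

Let $\Gamma_s=\beta_s^2V_{s-1}^{-1}$ and $v_s=\widehat\theta_{s-1}-\theta^*$. Given $\mathcal F_s$, the errors $Z^i=\widetilde\theta^i-\theta^*$ of round $s$ are independent with law $\mathcal N(v_s,\Gamma_s)$. Call round $s$ *regular* if $\|v_s\|_{\Gamma_s^{-1}}\le L^{-1/2}$. This event belongs to $\mathcal F_s$. In a regular round, every fixed vector $\phi$ satisfies

$$|\phi^\top v_s|\le L^{-1/2}\|\phi\|_{\Gamma_s},\qquad \mathbb P\big(|\phi^\top Z^i|>4\sqrt L\,\|\phi\|_{\Gamma_s}\mid\mathcal F_s\big)\le2e^{-3L}.\tag{1}$$

**Lemma 5.** With probability at least $1-t^{-3}$, all rounds in $[t_0,t]$ are regular.

### C.2 A nearly monotone potential

Let $\tau(x)$ be the $K$-th largest utility of $x$, and let $\delta_j(x)=(\tau(x)-u_j(x))_+$. With $\chi(y)=\min\{1,y\}^2$, define

$$g(x,z)=\max_j\big(|\phi_j(x)^\top z|-\delta_j(x)\big),\qquad g_+(x,z)=\max_j\big(\phi_j(x)^\top z-\delta_j(x)\big)_+,$$

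$$w(x,\Gamma)=\mathbb E_{Z\sim\mathcal N(0,\Gamma)}\,\chi(g(x,Z)).$$

Note that $g\ge0$, because the best models have $\delta_j=0$.

**Lemma 6.** Fix a query $x$.

(a) If $t/4\le s\le s'\le t$, then $w(x,\Gamma_{s'})\le C\,(w(x,\Gamma_s)+t^{-3})$.

(b) If round $s$ is regular, then $\mathbb E[e_s(x)^2\mid\mathcal F_s]\le CL^2(w(x,\Gamma_s)+t^{-3})$.

(c) If round $s$ is regular, then $w(x,\Gamma_s)\le C\,\mathbb E[\chi(g_+(x,Z^1))\mid\mathcal F_s]+2t^{-3}$.

### C.3 From served queries to arriving queries

**Lemma 7.** With probability at least $1-Ct^{-3}$, we have $\sum_{s=t_0}^t\big(\Delta_s^2+w(x_s,\Gamma_s)\big)\le CB$.

Let $n(s)=\min\{n\ge0:Q(s-n)=0\}$ be the age of the current busy period, and let $J(s)=\sum_{i=s-n(s)}^{s-1}\Delta_i^2$.

**Lemma 8.** There are constants $C_1$ and $C_2\ge2C_1$ such that, under Condition 1, $H_1:=\lceil C_2B/\epsilon^2\rceil\le t/16$, and with probability at least $1-Ct^{-3}$, all $s\in[t/8,t]$ satisfy

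$$Q(s)+\epsilon n(s)\le C_1(L+J(s))/\epsilon,\qquad n(s)\le H_1.$$

**Lemma 9.** Under Condition 1, with probability at least $1-Ct^{-3}$, all $s\in[3t/4,t]$ satisfy $\lambda\,\mathbb E_{x\sim\mathcal D}\,w(x,\Gamma_s)\le CB/t$.

### C.4 Queue length regret decomposition

Give a policy and the oracle the same arrivals and the same independent variables $U_s\sim\mathrm{Unif}(0,1)$. In each system, the served query departs exactly when $U_s$ is at most its acceptance probability. Define

$$I_s=\mathbf 1\Big\{R(x_s,S_s)<U_s\le\max_{x\in\mathcal X_s}\mu(x)\Big\}.$$

Given the history and the decision, $I_s$ has mean $\Delta_s$.

**Lemma 10.** For any policy, if its queue is contained in the oracle's at round $s_0\le t$, then $Q(t)-Q^*(t)\le\sum_{s=s_0}^{t-1}I_s$.

**Lemma 11.** For any policy and any $t$, we have $R_{t+1}\ge\mathbb E\Delta_t$.

### C.5 Upper bounds

**Proof of Theorem 1.** Combine Lemmas 5, 6(b) and 9 at $s=t$. ∎

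**Proof of Theorem 2.** Lemma 7 and Cauchy–Schwarz give $\mathrm{Regret}_t\le t_0+\sqrt{CBt}+C=\widetilde O(d\sqrt t)$.

If Condition 1 fails, then $R_t\le t\le C_\star^2B^2/(\epsilon^5t)$, which suffices for both Theorems 2 and 3. Assume from now on that it holds. Set

$$\rho=BL^2/t,\qquad H=\lceil2C_1L/\epsilon^2\rceil\le H_1,\qquad s_1=t-H_1.$$

For $h\in\{H,H_1\}$, let $N_s(h)$ indicate that every query in $\mathcal X_s$ arrived in round $t-h$ or later. This indicator is $\mathcal F_s$-measurable. If $n(t)\le h$, it equals one for all $s\in[t-n(t),t]$.

On the event of Lemma 8 there are two cases.

- If $J(t)\le L$, then $n(t)\le H$, and we apply Lemma 10 from the empty round $t-n(t)$.
- If $J(t)>L$, then $Q(t)\le2C_1J(t)/\epsilon$ and $n(t)\le H_1$.

Off that event, $Q(t)\le t$. Therefore

$$R_t\le\sum_{s=t-H}^{t-1}\mathbb E[\Delta_sN_s(H)]+\frac C\epsilon\sum_{s=t-H_1}^{t-1}\mathbb E[\Delta_s^2N_s(H_1)]+Ct^{-2}.\tag{2}$$

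Define $q(x)^2=CL^2(w(x,\Gamma_{s_1})+t^{-3})$ with $C\ge1$ large enough. Lemma 6(a,b) gives

$$\mathbb E[e_s(x)^2\mid\mathcal F_s]\le q(x)^2\quad\text{for every }x\text{ and every regular }s\in[s_1,t].\tag{3}$$

Arrivals in rounds $i\ge s_1$ are independent of $\Gamma_{s_1}$. Since $w\le1$, Lemma 9 gives

$$\mathbb E[A(i)\,q(x^{(i)})^2]\le C\rho.\tag{4}$$

Let $x_s^*$ maximize $\mu$ over $\mathcal X_s$. Since $\widetilde\mu_s(x_s)\ge\widetilde\mu_s(x_s^*)$, we have

$$\Delta_s\le e_s(x_s^*)+e_s(x_s).\tag{5}$$

Hence $\Delta_s^2N_s(h)\le4\sum_{i=t-h}^{s-1}A(i)e_s(x^{(i)})^2$. By (3), (4) and Lemma 5,

$$\mathbb E[\Delta_s^2N_s(h)]\le Ch\rho\qquad(t-h\le s<t).\tag{6}$$

Substituting into (2) and using Cauchy–Schwarz in the first sum yields $R_t\le CH^{3/2}\sqrt\rho+CH_1^2\rho/\epsilon$. This is the stated bound. ∎

**Proof of Theorem 3.** Only the first sum in (2) needs a new bound.

*Routing.* For every $y>0$, we have $\Delta_s^{\rm rt}\le y\mathbf 1\{\gamma(x_s)\le y\}+\Delta_s^2/y$. A union bound over the last $H$ arrivals and (6) give

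$$\mathbb E[\Delta_s^{\rm rt}N_s(H)]\le Hy(y/y_0)^a+CH\rho/y.$$

Take $y=y_0\rho^{1/(2+a)}$ and sum over $s$. The total is at most $CH^2\rho^{(1+a)/(2+a)}/y_0$. For $a=\infty$, use $\Delta_s^{\rm rt}\le\Delta_s^2/y_0$ directly.

*Scheduling.* Write $D_{ik}=|\mu(x^{(i)})-\mu(x^{(k)})|$ and $q_i=q(x^{(i)})$. By (5), one of $x_s^*$ and $x_s$ has error at least $\Delta_s^{\rm sch}/2$. Thus

$$\Delta_s^{\rm sch}N_s(H)\le\sum_{\substack{i\ne k\\ t-H\le i,k<s}}A(i)A(k)\,D_{ik}\,\mathbf 1\{0<D_{ik}\le2e_s(x^{(i)})\}.$$

In a regular round, (3) and Markov's inequality bound the conditional mean of a summand, given $\mathcal F_s$, by

$$A(i)\min\{D_{ik},\,4q_i^2/D_{ik}\}\,\mathbf 1\{D_{ik}>0\}.$$

The query $x^{(k)}$ is independent of $(\Gamma_{s_1},A(i),x^{(i)})$, so we may integrate it out using Assumption 3. Split the range of $D_{ik}$ into $(0,q_i]$ and the intervals $(2^mq_i,2^{m+1}q_i]$ for $m\ge0$. Since $b\le1$, each piece contributes at most $8A(i)q_i^{1+b}/y_0$. Only $CL$ pieces matter, because $q_i\ge t^{-3/2}$ and $D_{ik}\le1$.

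By Jensen's inequality and (4), $\mathbb E[A(i)q_i^{1+b}]\le C\rho^{(1+b)/2}$. Irregular rounds add at most $t^{-3}$ per summand. Summing over $i$, $k$ and $s$ gives at most $CH^3L\rho^{(1+b)/2}/y_0$. Inserting both totals into (2) completes the proof. ∎

### C.6 Lower bounds

**Proof of Theorem 4.** Take $K=1$ and $\lambda=1/8$. All acceptance probabilities exceed $1/4$, so both slack conditions hold. Any policy's queue is dominated by a queue with service probability $1/4$ started from its stationary law. That queue is busy with probability $4\lambda$. Hence $\mathbb P(Q(s)=0)\ge1/2$ for all $s$.

Each construction uses two parameters $\theta^\pm$, an event $\mathcal A$ concerning the last arrivals, and an event $\mathcal B\in\mathcal F_t$. On $\mathcal A\cap\mathcal B$, every decision in round $t$ will have gap at least $\zeta$ under one of the two parameters. Let $P_\pm$ be the laws of the observed history and the round-$t$ decision, conditional on $\mathcal A$. Lemma 11 and Pinsker's inequality give

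$$R_{t+1}(\theta^+)+R_{t+1}(\theta^-)\ge\zeta\,\mathbb P(\mathcal A)\Big(P_+(\mathcal B)-\sqrt{\mathrm{KL}(P_+\|P_-)/2}\Big).\tag{7}$$

In the chain rule for KL, an attempt with utilities $u,u'$ under the two parameters contributes at most $(u-u')^2/8$.

*Routing instance.* Let $d=N=2$, $\eta=\frac14t^{-1/(2+a)}$, $p=\frac12t^{-a/(2+a)}$ and $\theta^\pm=(\pm\eta,\eta)$. With probability $p$, a query is rare and has features $(1,0)$ and $(-1,0)$. Otherwise both of its features equal $(0,1)$.

Here $\mu$ is constant, so the scheduling margin holds. Common queries have $\gamma=\infty$, and rare queries have $\gamma=\tanh(\eta/2)\ge\eta/3$. The routing margin holds because $p\le(4\eta)^a$ for finite $a$, and $\gamma\ge1/12$ for $a=\infty$.

Let $\mathcal A$ be the arrival of a rare query in round $t-1$. Take $\mathcal B=\{Q(t-1)=0\}$ and $\zeta=\eta/3$. Each query is attempted at most four times in expectation, so $\mathrm{KL}\le4\lambda pt\cdot\eta^2/2=1/128$. The right side of (7) is therefore at least $cp\eta\ge c't^{-(1+a)/(2+a)}$.

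*Scheduling instance.* Let $d=2$, $N=1$, $\eta=t^{-1/2}/16$, $m=\lceil t^{b/2}\rceil$ and $\theta^\pm=(\pm\eta,1/2)$. A query has feature $(\xi/2,\,l/(2m))$, where $(\xi,l)$ is uniform on $\{\pm1\}\times[m]$. The routing margin is vacuous, and $\mathbb E[\phi_1\phi_1^\top]\succeq I/12$.

Since $\eta\le1/(8m)$, utilities lie in $[0,1/2]$, where $\mathrm{sig}'\ge1/5$. Queries with equal $l$ and opposite $\xi$ have rates at least $\eta/5$ apart. Queries with $l\ne l'$ have rates at least $|l-l'|/(40m)$ apart. For $y\le y_0$, it follows that

$$\mathbb P_{x'}\big(0<|\mu(x')-\mu(x)|\le y\big)\le\frac{\mathbf 1\{y\ge\eta/5\}}{2m}+80y\le\tfrac12(80y)^b+80y\le(y/y_0)^b.$$

Let $\mathcal A$ be the event that queries with equal $l$ and opposite $\xi$ arrive in rounds $t-2$ and $t-1$. It has probability $\lambda^2/(2m)$. Let $\mathcal B$ be the event that $Q(t-2)=0$ and the attempt in round $t-1$ fails. Then $P_+(\mathcal B)\ge1/6$ and $\mathrm{KL}\le t\eta^2/8=1/2048$. With $\zeta=\eta/5$, the right side of (7) is at least $c\eta/m\ge c't^{-(1+b)/2}$. This proves (i).

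*Part (ii).* The scheduling instances lie in $\mathcal I'$, so it remains to treat $\nu=(1+a)/(2+a)$ with $a$ finite. In the routing instance, append a third coordinate, equal to $1/2$ in $\theta^\pm$ and $0$ in the existing features. Add two models with features $(\pm1,0,-2)/3$ for every query. Their utilities are at most $-1/4$, so their gaps are at least $\max\{1/20,\eta/3\}$. The resulting instances lie in $\mathcal I'$.

Suppose a policy has $\sup_{\mathcal I'}R_s=o(s^{-\nu})$. By Lemma 11, its expected number of uses of the new models before round $t$ is at most $20\sum_{s<t}R_{s+1}=O(t^{1/(2+a)})$. These uses add $O(\eta^2t^{1/(2+a)})=o(1)$ to the divergence. Thus (7) still gives $\sup_{\mathcal I'}R_{t+1}\ge ct^{-\nu}$ for all large $t$, a contradiction. ∎

## D Deferred proofs

### D.1 Proof of Lemma 5

The Hessian of one negative log-likelihood term is the covariance of the chosen feature, where a retrial has feature $0$. It dominates $\sum_jp_0p_j\phi_j\phi_j^\top$, and the choice probabilities satisfy $p_0p_j\ge1/\kappa$ on the unit ball. The regularized loss therefore has Hessian at least $V_s/\kappa$ there. First-order optimality gives

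$$\|\widehat\theta_s-\theta^*\|_{V_s}\le\kappa\big(1+\|m_s\|_{V_s^{-1}}\big),$$

where $m_s$ is the sum of the chosen features minus their conditional means.

By Hoeffding's lemma, $\exp(z^\top m_s-\frac12z^\top(V_s-I)z)$ is a supermartingale for each $z$. Following Abbasi-Yadkori et al. (2011), integrate over $z\sim\mathcal N(0,I)$ and apply Ville's inequality. With probability at least $1-t^{-3}$, all $s\le t$ satisfy

$$\|m_s\|_{V_s^{-1}}^2\le\log\det V_s+6L\le7dL.$$

Hence $\|v_s\|_{V_{s-1}}\le4\kappa\sqrt{dL}$. For $s\ge t_0$ we have $L_s\ge L/5$, so $\beta_s\ge4\kappa\sqrt d\,L$. The claim follows. ∎

### D.2 Proof of Lemma 6

Condition on the matrices and on $v_s$, and omit the argument $x$. Let $\sigma_j=\|\phi_j\|_{\Gamma_s}$ and $Z_0\sim\mathcal N(0,\Gamma_s)$. Define $g^h(z)=\max_j(|\phi_j^\top z|+h\sigma_j-\delta_j)$.

Apply Lemma 12 to the $2N$ variables $\pm\phi_j^\top Z_0$, with thresholds $\delta_j+y$ and $r=\sqrt{6L}$. Integrating against $2y\,dy$ over $(0,1)$ gives

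$$\mathbb E\chi(g^h(Z_0))\le Cw(x,\Gamma_s)+t^{-3}\qquad\text{for }0\le h\le13/\sqrt L.\tag{8}$$

(a) We have $L_s\ge L/3$ and $L_{s'}-L_s\le\log4$. Since $V_{s'-1}\succeq V_{s-1}$, it follows that $\Gamma_{s'}\preceq(1+5/L)^2\Gamma_s$. The sublevel sets of $g$ are symmetric and convex, so Anderson's inequality (Lemma 13) gives

$$w(x,\Gamma_{s'})\le\mathbb E\chi\big(g((1+5/L)Z_0)\big).$$

Except with probability $t^{-3}$, every $j$ satisfies $|\phi_j^\top Z_0|\le\sqrt{6L}\,\sigma_j$. In that case $g((1+5/L)Z_0)\le g^{13/\sqrt L}(Z_0)$, and (8) applies.

(b) Let $G=\max_ig^{1/\sqrt L}(Z^i)$. By (1), $G\le\max_ig^{2/\sqrt L}(Z^i-v_s)$, so (8) gives $\mathbb E\chi(G)\le C(w(x,\Gamma_s)+t^{-3})$. With $z_j=\widetilde u_j-u_j$, the definition of $G$ implies

$$|z_j|+\sigma_j/\sqrt L\le G+\delta_j\qquad\text{for all }j.\tag{9}$$

Let $S^*$ be an optimal assortment. Its members have $\delta_j=0$, so they satisfy $|z_j|\le G$ and $\widetilde u_j\ge\tau-G$. Consequently, every $j\in\widetilde S_s$ also satisfies $\widetilde u_j\ge\tau-G$.

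If such a $j$ has $\delta_j>0$, then $z_j\ge\delta_j-G$, and (9) gives $\sigma_j\le2\sqrt L\,G$. If $\delta_j=0$, (9) gives the same bound directly. By (1), except with probability $Mt^{-3}$, we conclude that $|z_j|\le8LG$ for all $j\in S^*\cup\widetilde S_s$.

The acceptance probability is $1$-Lipschitz in the supremum norm of the utilities. Thus $|\widetilde R-R|\le8LG$ at both $S^*$ and $\widetilde S_s$, which implies $e_s\le24LG$. Since also $e_s\le2$, we get $e_s^2\le CL^2\chi(G)$ outside the exceptional event. This proves (b).

(c) Use symmetry, then Lemma 12 with $h=L^{-1/2}$, then (1). For $y>0$,

$$\begin{aligned}\mathbb P(g(Z_0)>y)&\le2\,\mathbb P(\exists j:\phi_j^\top Z_0>\delta_j+y)\\&\le C\,\mathbb P(\exists j:\phi_j^\top Z_0>\delta_j+y+\sigma_j/\sqrt L)+2t^{-3}\\&\le C\,\mathbb P(g_+(Z_0+v_s)>y)+2t^{-3}.\end{aligned}$$

Integrate against $2y\,dy$ over $(0,1)$. ∎

### D.3 Proof of Lemma 7

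Let $\omega_s=\max_{j\in S_s}\|\phi_j(x_s)\|_{\Gamma_s}$. We first show that every regular nonempty round satisfies

$$\mathbb E[\Delta_s^2+w(x_s,\Gamma_s)\mid\mathcal F_s]\le CL\,\mathbb E[\omega_s^2\mid\mathcal F_s]+Ct^{-2}.\tag{10}$$

Expectations in the next three steps are conditional on $\mathcal F_s$.

*An independent copy.* Write $Z^i=v_s+\Gamma_s^{1/2}\xi^i$ with standard Gaussian $\xi^i$. View

$$\Phi=\max_{x\in\mathcal X_s,\,S}\widetilde f(x,S)=\widetilde f(x_s,S_s)$$

as a function of $(\xi^1,\dots,\xi^M)$. It is the maximum of finitely many smooth Lipschitz functions of the form $\log\sum_{j\in S}\exp(\phi_j(x)^\top\widetilde\theta^{i_j})$. Wherever $\Phi$ is differentiable, its gradient agrees with that of every function attaining the maximum. The gradient is therefore a convex combination of vectors of norm at most $\omega_s$.

Let primes denote an independent copy of the $M$ samples. The Poincaré inequality (Lemma 13) gives

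$$\mathbb E(\Phi'-\Phi)^2=2\operatorname{Var}\Phi\le2\,\mathbb E\omega_s^2.\tag{11}$$

Let $\mathcal T$ be the event that $|\phi_j(x)^\top Z^i|\le4\sqrt L\|\phi_j(x)\|_{\Gamma_s}$ for all $x\in\mathcal X_s$, all $i,j$, and both copies. By (1) and $|\mathcal X_s|\le t$, we have $\mathbb P(\mathcal T^c)\le Ct^{-2}$. On $\mathcal T$,

$$|\Phi-f(x_s,S_s)|\le4\sqrt L\,\omega_s.\tag{12}$$

*The gap.* Let $f^*=\max_{x\in\mathcal X_s,S}f(x,S)$. By convexity of log-sum-exp, $\Phi'\ge f^*+\bar\phi^\top Z'^1$ for an $\mathcal F_s$-measurable vector $\bar\phi$. By (1), $\mathbb P(\Phi'\ge f^*)\ge\mathbb P(\mathcal N(0,1)\ge1)$. Independence and (11) then give $\mathbb E(f^*-\Phi)_+^2\le C\,\mathbb E\omega_s^2$. On $\mathcal T$, (12) yields $\Delta_s\le(f^*-\Phi)_++4\sqrt L\,\omega_s$. This bounds the first term in (10).

*The potential.* Work on $\mathcal T$ with the query $x_s$, and write $z_j'=\max_i\phi_j(x_s)^\top Z'^i$. For $j\in S_s$, we have $|z_j'|\le4\sqrt L\,\omega_s$.

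Now consider $j\notin S_s$ with $z_j'>\delta_j$. At most $K-1$ utilities exceed $\tau$, so some $k\in S_s$ has $u_k\le\tau$. Then $u_j+z_j'\ge u_k+(z_j'-\delta_j)$. Evaluate the primed sample at the assortment obtained from $S_s$ by replacing $k$ with $j$. Log-sum-exp is increasing and convex, and its partial derivatives at the true utilities of $S_s$ are at least $1/(e^2K)$ and sum to one. Hence

$$\Phi'\ge f(x_s,S_s)+\frac{z_j'-\delta_j}{e^2K}-4\sqrt L\,\omega_s.$$

Together with (12), the two cases show that on $\mathcal T$,

$$g_+(x_s,Z'^1)\le C\big(|\Phi'-\Phi|+\sqrt L\,\omega_s\big).$$

Since $Z'^1$ is independent of $x_s$, Lemma 6(c) applies conditionally on $x_s$. With (11), this bounds the second term and proves (10).

*Summation.* Put $k_s=\omega_s^2/\beta_s^2\le1$. Then $\det V_s\ge(1+k_s)\det V_{s-1}$ and $k_s\le2\log(1+k_s)$. It follows that

$$\sum_{s\le t}\omega_s^2\le2\beta_t^2\log\det V_t\le Cd^2L^3.$$

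Lemma 14, applied to $\omega_s^2/\beta_t^2$, gives $\sum_s\mathbb E[\omega_s^2\mid\mathcal F_s]\le Cd^2L^3$ with probability at least $1-t^{-3}$. Apply Lemma 14 again to $\frac12(\Delta_s^2+w(x_s,\Gamma_s))\mathbf 1\{s\text{ regular}\}$. Inequality (10) and Lemma 5 finish the proof. ∎

### D.4 Proof of Lemma 8

Let $W(s)=\sum_{x\in\mathcal X_s}1/\mu(x)\ge Q(s)$. Its increments lie in $[-4,4]$. Given the history and the decision, its drift is at most $1-\epsilon$ in an empty round. In a nonempty round, the drift is at most

$$1-\epsilon-R(x_s,S_s)/\mu(x_s)\le-\epsilon+4\Delta_s.$$

Apply the Azuma–Hoeffding inequality with a union bound over all intervals in $[1,t]$. With probability at least $1-t^{-3}$, every $s\le t$ with $n=n(s)\ge1$ satisfies

$$Q(s)+\epsilon n\le1+4\sqrt{nJ(s)}+C\sqrt{nL}\le\frac{\epsilon n}2+\frac{C(L+J(s))}\epsilon.$$

This proves the first claim, which is trivial when $n=0$.

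On the event of Lemma 7, $J(s)\le t_0+CB$. Condition 1 then gives $n(s)\le C(t_0+B)/\epsilon^2\le t/16$. For $s\ge t/8$, the busy period therefore starts no earlier than $t/16\ge t_0$. So in fact $J(s)\le CB$, and the second claim follows. ∎

### D.5 Proof of Lemma 9

Let $T$ be the set of integers in $[t/4,t/2]$, so that $|T|\ge t/5$. Work on the events of Lemmas 7 and 8. The queue is empty at some round in $(t/2+1,3t/4]$. Every arrival in $T$ is therefore served during $[t/4,3t/4]$, and distinct queries use distinct rounds. For $s\in[3t/4,t]$, Lemmas 6(a) and 7 give

$$\sum_{i\in T}A(i)\,w(x^{(i)},\Gamma_s)\le CB.\tag{13}$$

Because $\Gamma_s$ depends on these arrivals, we need a bound that is uniform in $\Gamma$. The function $g(x,\cdot)$ is $1$-Lipschitz, so

$$|w(x,\Gamma)-w(x,\Gamma')|\le2\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F.$$

The square roots of the matrices $0\preceq\Gamma\preceq\beta_t^2I$ admit a $1/t$-net in Frobenius norm of size at most $(3t\sqrt d\,\beta_t)^{d^2}\le e^{Cd^2L}$. Apply Lemma 14 at each net point and take a union bound. With probability at least $1-t^{-3}$, all such $\Gamma$ satisfy

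$$|T|\,\lambda\,\mathbb E_x w(x,\Gamma)\le2\sum_{i\in T}A(i)\,w(x^{(i)},\Gamma)+Cd^2L.$$

Set $\Gamma=\Gamma_s$ and use (13). ∎

### D.6 Proof of Lemma 10

Let $Q_v$ and $Q_v^*$ count the waiting queries with $\mu(x)\le v$ in the two systems. Let $m$ be the sum of the indicators $I_i$ from round $s_0$ up to, but excluding, the current round. We show by induction that $Q_v\le Q_v^*+m$ for all $v$. The case $v=1$ is the lemma.

The inequality holds initially, and common arrivals preserve it. Service in round $s$ could violate it at $v$ only if $Q_v=Q_v^*+m$, $I_s=0$, and the oracle removes a query of rate $v^*\le v$.

Suppose this happens. The oracle serves its best query, so $Q_v^*=Q^*\ge1$. Then $Q\ge Q_v=Q^*+m\ge Q$. The policy's queue is therefore nonempty, and its best rate $v'$ is at most $v$.

If $v'<v^*$, then $Q_{v'}=Q^*+m>Q^*_{v'}+m$, contradicting the induction hypothesis. Hence $U_s\le v^*\le v'$. Since $I_s=0$, the policy also removes a query, and that query is counted in $Q_v$. The inequality is preserved. ∎

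### D.7 Proof of Lemma 11

We first check that the oracle minimizes $\mathbb EQ(t+1)$ from any state, even among policies that know $\theta^*$. This is the classical interchange argument for the $c\mu$ rule (see Buyukkoc et al., 1985).

Use backward induction, and consider round $s\le t$ followed by oracle play. By Lemma 10 applied to two oracles, removing a query cannot increase the later queue length. The query served in round $s$ should therefore receive its best assortment.

Suppose $x'$ is served while a best query $x$ waits. Break later ties in favor of $x$, and let $s'$ be the first round in which $x$ is served. Between $s$ and $s'$, only new arrivals with rates above $\mu(x)$ are served. Thus $s'$ does not depend on the outcome for $x'$.

Exchange the two attempts, serving $x$ in round $s$ and $x'$ in round $s'$. If $s'\le t$, the state after round $s'$ has the same law as before. If $s'>t$, the expected number of departures increases by $\mu(x)-\mu(x')\ge0$. Serving $x$ first is therefore optimal, which completes the induction.

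Now follow the given policy through round $t-1$ and take the best action in round $t$. This yields expected queue length $\mathbb EQ(t+1)-\mathbb E\Delta_t$, which must be at least $\mathbb EQ^*(t+1)$. ∎

## E Auxiliary lemmas

The first lemma is a multiplicative form of Gaussian anti-concentration. Its proof adapts the arguments of Nazarov (2003) and Chernozhukov et al. (2015).

**Lemma 12.** Let $(Y_1,\dots,Y_n)$ be a centered Gaussian vector with standard deviations $\sigma_j$, and let $c_j>0$. Define $F(h)=\mathbb P(\exists j:Y_j+h\sigma_j>c_j)$. For all $h,r\ge0$,

$$F(h)\le e^{hr+h^2/2}F(0)+ne^{-r^2/2}.$$

*Proof.* Discard coordinates with $\sigma_j=0$ and rescale the rest to unit variance. Let $j^*$ be the first maximizer of $Y_j-c_j$, and let $\pi_j(y)=\mathbb P(j^*=j\mid Y_j=y)$. Writing $\varrho_{jk}\le1$ for the correlations,

$$Y_j-Y_k=(1-\varrho_{jk})Y_j-(Y_k-\varrho_{jk}Y_j).$$

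The residuals $Y_k-\varrho_{jk}Y_j$ are jointly independent of $Y_j$, so $\pi_j$ is nondecreasing. With $\varphi$ the standard normal density,

$$F(h)=\sum_j\int_{c_j-h}^\infty\varphi(y)\pi_j(y)\,dy.$$

The region $y>r$ contributes at most $ne^{-r^2/2}$. For $y\le r$, the integrand is at most $e^{hr+h^2/2}\varphi(y+h)\pi_j(y+h)$. A change of variables finishes the proof. ∎

**Lemma 13 (standard Gaussian inequalities).**

- (Anderson, 1955) If $0\preceq\Gamma\preceq\Gamma'$ and $E$ is convex and symmetric about the origin, then $\mathbb P(\mathcal N(0,\Gamma)\in E)\ge\mathbb P(\mathcal N(0,\Gamma')\in E)$.
- (Poincaré) If $\Phi$ is Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\operatorname{Var}\Phi(\xi)\le\mathbb E\|\nabla\Phi(\xi)\|_2^2$.

**Lemma 14.** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, and let $P_i$ be the conditional mean of $Y_i$ given the past. Each of the following holds with probability at least $1-\delta$:

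$$\sum_iY_i\le2\sum_iP_i+\log(1/\delta),\qquad\sum_iP_i\le2\sum_iY_i+2\log(1/\delta).$$

*Proof.* On $[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_i(Y_i-2P_i)$ and $\exp\sum_i(P_i/2-Y_i)$ have mean at most one. Apply Markov's inequality. ∎
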